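# Geometric Losses Learn the Dimension and Topology of Singular Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric softmax of Mensch, Blondel and Peyré was designed so that a convex loss could predict distributions concentrated on curves and surfaces. We determine when it does. Consider the cost $|y-y'|^p$ on $\mathbb R^d$, with $0<p\le2$, and scores of Hölder–Zygmund regularity $r$. For $1\le k<d$, some open set of scores is mapped to continuous positive densities on closed $k$-dimensional manifolds if and only if $p<2$ and $2<k+p<r$. In this range, every smooth positive density on every closed manifold can be predicted stably: a perturbation of the score deforms the manifold without thickening or breaking it. We deduce a recovery theorem for convex learning. From one sampled output per input, an average of regularized g-logistic regressions eventually predicts, at every input, a density on a manifold of the correct dimension and isotopy type. The estimator is given neither, and no source condition is needed.

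## 1 Introduction

Many prediction targets are distributions that live on thin sets, such as contours, filaments and membranes. The softmax cannot output them, since its predictions have full support. A model that parametrizes the thin set directly can, but its dimension and topology must then be chosen in advance, and training is no longer convex.

Mensch et al. (2019) proposed a way around this. By conjugating an entropy built from regularized optimal transport, they obtained a convex loss on unconstrained score functions, together with a link, the *g-softmax*, whose values are arbitrary probability measures. Predicting distributions on curves and hypersurfaces is a stated purpose of their construction, which they illustrate on pixel grids. Their theory shows that each distribution is the image of some score, and that the loss is consistent for a weak divergence. Neither fact constrains the support of a learned prediction. A learned score is never exact, and a measure weakly close to a curve may be a cloud of atoms, a Cantor set or a thin ribbon.

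We show that the g-softmax can nevertheless output true manifolds from inexact scores, and we find exactly which costs and which classes of scores allow it.

**Organization and contributions.**

- We recall the g-softmax, and discuss what is known on support recovery by convex programs (§2).
- We prove that every smooth density on a closed manifold has a score around which the g-softmax is structurally stable. The predicted manifold and density obey a linear bound in the error on the score (§3, Theorem 1).
- We show that the conditions $p<2$ and $2<k+p<r$ of this result are necessary, endpoints included (§4.1, Theorem 2). In particular, the squared Euclidean cost fails, while any exponent $1<p<2$ works for all $k$ at once.
- We construct an estimator, defined by convex problems only, that recovers the dimension and isotopy type of all conditional supports from finitely many samples (§4.2, Theorem 3).

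**Notation.** The output space $\mathcal Y\subset\mathbb R^d$, $d\ge2$, is a closed cube, and the input space is $\mathcal X=[0,1]^{d'}$. We write $\langle\mu,f\rangle=\int f\,d\mu$, and $X_\#\mu$ for a push-forward. The Hölder–Zygmund space $B^r_{\infty,\infty}$ is denoted $\Lambda^r$, with norm $\|\cdot\|_r$. It is the usual Hölder space when $r$ is not an integer.

A *closed manifold* $M$ is a non-empty compact submanifold without boundary of the interior of $\mathcal Y$. It is smooth unless stated otherwise. Its volume measure is $ds$ and its normal bundle is $NM$. Components may have different dimensions $k\in\{1,\dots,d-1\}$, with extreme values $k_-$ and $k_+$. Spaces such as $\Lambda^{r-k-p}(M)$ are then understood component by component. We write $\lesssim$ for inequality up to a constant factor.

## 2 Background

### 2.1 Geometric softmax and g-logistic loss

We use the cost $C(y,y')=2|y-y'|^p$, with $0<p\le2$. Any other prefactor amounts to dilating $\mathcal Y$. Set
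$$\kappa(z)=e^{-|z|^p},\qquad K\mu=\kappa*\mu .$$
The kernel $\kappa$ is a mixture of Gaussians, so $\langle\nu,K\nu\rangle>0$ for every non-zero signed measure $\nu$.

The *symmetric Sinkhorn potential* of a probability measure $\alpha$ is the unique continuous function $\varphi_\alpha$ such that
$$e^{\varphi_\alpha/2}=K\big(e^{-\varphi_\alpha/2}\alpha\big).\tag{1}$$
The Sinkhorn negentropy of Feydy et al. (2019) equals $\Omega(\alpha)=\langle\alpha,\varphi_\alpha\rangle$. Mensch et al. (2019) computed its conjugate $\Omega^\star$ and the g-softmax $\psi=\nabla\Omega^\star$. For a continuous score $f$, these are
$$\Omega^\star(f)=-\log\min_\alpha\Phi(\alpha,f),\qquad \psi(f)=\operatorname*{argmin}_\alpha\Phi(\alpha,f),\qquad \Phi(\alpha,f)=\big\langle e^{-f/2}\alpha,K(e^{-f/2}\alpha)\big\rangle,$$
where $\alpha$ ranges over probability measures on $\mathcal Y$. The *g-logistic loss* is
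$$\ell(\alpha,f)=\Omega^\star(f)+\Omega(\alpha)-\langle\alpha,f\rangle .$$
It is convex in $f$. For a single label it reads $\ell(\delta_y,f)=\Omega^\star(f)-f(y)$.

### 2.2 Singular solutions of convex programs

For convex programs over measures, structural stability is well understood when the solution is a finite sum of spikes. Duval and Peyré (2015) show that the number of spikes is preserved under small noise, provided that a dual certificate is non-degenerate. For curves, Laville et al. (2023) introduced a regularizer on vector measures whose extreme points are carried by curves.

The g-softmax is also a weighted equilibrium measure, and such measures can lose dimension. Balagué et al. (2013) proved that local minimizers of an interaction energy with repulsion $-|z|^p$ have dimension at least $2-p$, and observed curves numerically. Spheres are known to be minimizers for several radial problems (Chafaï et al., 2022, 2024; Frank and Matzke, 2023). For spheres, the threshold $k+p=2$ appears in Chafaï et al. (2024). Kolokolnikov et al. (2011) study the linear stability of rings. See Carrillo and Shu (2021) and arXiv:2612.49974 for further work on dimension.

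We need a different kind of statement: persistence of an arbitrary manifold under arbitrary small changes of the field. Its classical analogue is the stability theorem of Schaeffer (1975) for the obstacle problem, where the contact set has full dimension.

### 2.3 Manifold estimation

Density ridges (Genovese et al., 2014) and tangential Delaunay complexes (Aamari and Levrard, 2018) recover a manifold of given dimension, with topological guarantees. Tang and Yang (2025) obtain minimax rates when the manifold depends on a covariate. We do not aim to improve these rates. Our question is whether the manifold can emerge from minimizing a convex loss over a linear space of scores, with no geometric post-processing.

## 3 Stable prediction of curves and surfaces

We first describe the scores that predict a given distribution. We then single out those that do so robustly. All proofs are in Appendix A.

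### 3.1 The g-softmax as an obstacle problem

Define the *gap* of a score by
$$\Gamma_f=\varphi_{\psi(f)}+\Omega^\star(f)-f .$$
This is the difference $f^E-f$ between $f$ and its extrapolation in Mensch et al. (2019). The next lemma mostly restates their optimality conditions.

**Lemma 1** (Optimality conditions). *Let $f$ be continuous, $g=e^{f/2}$, and let $\alpha$ be a probability measure.*

*(i) There is a unique measure $\mu_f\ge0$ on $\mathcal Y$ such that*
$$K\mu_f\ge g\ \text{ on }\mathcal Y,\qquad K\mu_f=g\ \text{ on }\operatorname{supp}\mu_f.\tag{2}$$
*Moreover $\psi(f)=g\mu_f/\langle\mu_f,g\rangle$, $\ \Omega^\star(f)=\log\langle\mu_f,g\rangle$ and $\Gamma_f=2\log(K\mu_f/g)$.*

*(ii) $\psi(f)=\alpha$ if and only if $f-\varphi_\alpha$ attains its maximum at every point of $\operatorname{supp}\alpha$.*

*(iii) We have*
$$\big\langle\alpha,e^{(f-\Omega^\star(f)-\varphi_\alpha)/2}\big\rangle\le1,\qquad \ell(\alpha,f)\ge\langle\alpha,\Gamma_f\rangle\ge0,$$
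*and $\ell(\alpha,f)=0$ if and only if $\psi(f)=\alpha$.*

### 3.2 Non-degenerate scores

By Lemma 1(ii), a singular distribution has many scores, since $f$ can be lowered freely away from the support. If $\alpha$ has support $M$, we call $f$ a *non-degenerate score* of $\alpha$ when
$$\psi(f)=\alpha\qquad\text{and}\qquad\Gamma_f\ge c\operatorname{dist}(\cdot,M)^2\ \text{ on }\mathcal Y,\ \text{ for some }c>0.$$
The potential $\varphi_\alpha$ has zero gap, so it is degenerate.

To allow for inputs, we work with families. A *smooth family* consists of a closed manifold $M$, embeddings $X_x$ of $M$ into the interior of $\mathcal Y$, and positive probability densities $a_x$ on $M$. Both are $C^\infty$ in $(x,s)$, for $x$ in a neighborhood of $\mathcal X$. We set
$$\alpha_x=(X_x)_\#(a_x\,ds),\qquad M_x=X_x(M),\qquad \varphi_x=\varphi_{\alpha_x},$$
and write $F_x=F(x,\cdot)$ for a function $F$ on $\mathcal X\times\mathcal Y$.

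**Proposition 1** (Existence of smooth non-degenerate scores). *Let $p<2$, and consider a smooth family with $k_-+p>2$. Then $\varphi_x(y)$ is jointly continuous. There is $F^\circ\in C^\infty(\mathcal X\times\mathcal Y)$ such that each $F^\circ_x$ is a non-degenerate score of $\alpha_x$, with $c$ independent of $x$.*

### 3.3 Structural stability

**Theorem 1** (Stability of predicted manifolds). *Let $\alpha=a\,ds$ be a probability measure with a smooth positive density on a closed manifold $M$. Assume that*
$$p<2,\qquad k_-+p>2,\qquad r>k_++p .$$
*Let $f_0\in\Lambda^{r+2}(\mathcal Y)$ be a non-degenerate score of $\alpha$. There are $\eta,A,c>0$ such that every $f$ with $\|f-f_0\|_r\le\eta$ satisfies*
$$\psi(f)=(\mathrm{id}+\xi_f)_\#(a_f\,ds),$$
*where $\xi_f$ is a normal vector field on $M$, $a_f$ is a positive density, and*
$$\|\xi_f\|_{r-1}+\|a_f-a\|_{r-k-p}\le A\,\|f-f_0\|_r .$$
*The support $M_f=(\mathrm{id}+\xi_f)(M)$ is a closed manifold of class $\Lambda^{r-1}$ isotopic to $M$, and $\Gamma_f\ge c\operatorname{dist}(\cdot,M_f)^2$.*

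By Proposition 1, such an $f_0$ always exists. The manifold may be knotted, non-orientable or disconnected.

**Role of the three conditions.** Since $k+p>2$, the potential of a density on $M$ is $C^2$. The curvature of the score across $M$ can then prevent the mass from spreading. Since $p<2$, the operator $K$ restricted to $M$ is elliptic of order $-(k+p)$, so it has an inverse that loses only $k+p$ derivatives. Since $r>k+p$, this inverse turns a small change of score into a uniformly small change of density, and no hole opens.

**Method.** We solve $K\mu=g$ and $\nabla K\mu=\nabla g$ on an unknown manifold. Written naively, this system loses one derivative. We rewrite its scalar part so that it involves no derivative of the displacement, and recover the missing derivative by inverting a Laplacian, in the spirit of Günther (1989). The main estimate, Lemma 4, is a bound at the exact level of regularity for the force that a rough manifold exerts on itself.

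## 4 Geometric and statistical consequences

### 4.1 Which costs and scores predict manifolds

Outside the range of Theorem 1, the predictions behave quite differently.

**Proposition 2** (Dimension of a generic prediction). *Let $r>0$.*

*(i) For all $f$ in a residual subset of $\Lambda^r(\mathcal Y)$, the measure $\psi(f)$ is carried by a set of Hausdorff dimension at most $\max(r-p,0)$. If $p=2$, this bound can be replaced by $0$.*

*(ii) If $p<r\le2$ and $f\in\Lambda^r(\mathcal Y)$, then $\psi(f)$ gives no mass to Borel subsets of the interior of $\mathcal Y$ of dimension less than $r-p$.*

*(iii) If $p<2<r$ and $f\in\Lambda^r(\mathcal Y)$, then $\int|y-y'|^{p-2}\,d\psi(f)(y')<\infty$ for every $y\in\operatorname{supp}\psi(f)$ in the interior of $\mathcal Y$.*

Parts (ii) and (iii) adapt the argument of Balagué et al. (2013). Together with part (i) and Theorem 1, they give a complete answer.

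**Theorem 2** (Characterization of stable prediction). *Let $1\le k\le d-1$, $0<p\le2$ and $r>0$. Let $\mathcal S$ be the set of $f\in\Lambda^r(\mathcal Y)$ such that $\psi(f)$ is a continuous positive density on a closed $k$-dimensional $C^1$ manifold. Then $\mathcal S$ has non-empty interior in $\Lambda^r(\mathcal Y)$ if and only if*
$$p<2\qquad\text{and}\qquad 2<k+p<r .$$

**Special cases.** For sufficiently smooth scores, the theorem reads as follows.

| Cost exponent | Curves | Manifolds with $2\le k<d$ |
|---|---|---|
| $0<p\le1$ | never predicted | stable |
| $1<p<2$ | stable | stable |
| $p=2$ | never stable | never stable |

The drawing experiments of Mensch et al. (2019) use $p=2$ on a grid. In the continuum, a generic prediction for that cost is carried by a set of dimension zero. A cost such as $|y-y'|^{3/2}$ is the appropriate one for curves.

### 4.2 Learning the dimension and the topology

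Let $(x_i,y_i)_{i\ge1}$ be i.i.d. The law of $x_i$ has support $\mathcal X$, and $y_i\sim\alpha_{x_i}$ given $x_i$, for an unknown smooth family. Each input thus reveals a single point of its manifold. At sample size $n$, the learner sees labels $\tilde y_1,\dots,\tilde y_n\in\mathcal Y$, which may be adversarial perturbations of $y_1,\dots,y_n$.

Scores are taken in the Sobolev space $\mathbb H=H^\sigma(\mathcal X\times\mathcal Y)$. A ridge penalty selects, in the limit, the optimal score of least norm, and nothing ensures that this score is non-degenerate. Assuming that it is would be a source condition of the kind used by Duval and Peyré (2015). We avoid this assumption by averaging over the center of the penalty.

Fix any dense sequence $(Z_j)_{j\ge1}$ in $\mathbb H$ with $\|Z_j\|_{\mathbb H}\le j$. With $J_n=\lceil\log_2n\rceil$, define
$$\hat F_{n,j}=\operatorname*{argmin}_{F\in\mathbb H}\ \frac1n\sum_{i=1}^n\ell(\delta_{\tilde y_i},F_{x_i})+\lambda_n\|F-Z_j\|_{\mathbb H}^2,\qquad 
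\hat F_n=\sum_{j=1}^{J_n}\frac{2^{-j}}{1-2^{-J_n}}\,\hat F_{n,j}.\tag{3}$$
Each problem is unconstrained and strongly convex. The prediction at $x$ is $\hat\alpha_{n,x}=\psi(\hat F_n(x,\cdot))$, and we call its support $\hat M_{n,x}$.

**Theorem 3** (Exact recovery of dimension and isotopy type). *Assume that $p<2$, $k_-+p>2$ and $r>k_++p$. Let $\bar d=d+d'$, let $\sigma>r+2+\bar d/2$ be an integer, and take*
$$\lambda_n=n^{-\beta},\qquad 0<\beta<\frac{\sigma}{\sigma+\bar d}.$$
*Assume that $\frac1n\sum_{i\le n}|\tilde y_i-y_i|=O(n^{-\beta'})$ for some $\beta'>\beta$. Then the following hold almost surely.*

*(i) For all large enough $n$, and simultaneously for all $x\in\mathcal X$,*
$$\hat\alpha_{n,x}=(\hat X_{n,x})_\#(\hat a_{n,x}\,ds),$$
*where $\hat X_{n,x}$ is an embedding of $M$ and $\hat a_{n,x}$ is a positive density. The manifold $\hat M_{n,x}$ is isotopic to $M_x$.*

*(ii) These parametrizations can be chosen so that*
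$$\sup_{x\in\mathcal X}\big(\|\hat X_{n,x}-X_x\|_{r-1}+\|\hat a_{n,x}-a_x\|_{r-k-p}\big)\longrightarrow0 .$$

*(iii) For a fresh pair $(x,y)$, we have $\mathbb E_{x,y}\operatorname{dist}(y,\hat M_{n,x})^2=O(n^{-\beta})$.*

**A single estimator for all manifolds.** The choice $p=3/2$, $r=d+1$ is valid for every smooth family. The estimator therefore needs no information on dimensions, number of components or topology. The exponent $\beta$ can be brought arbitrarily close to $1$ by increasing $\sigma$.

**Why averaging works.** On the convex set of optimal scores, the gap is non-negative and depends affinely on the score. An average is therefore non-degenerate as soon as one of its terms is, and a dense set of centers ensures that one is. Ensembles with varied centers are used for uncertainty estimation (Osband et al., 2018; Pearce et al., 2020). Ensembles of another kind remove the irrepresentable condition for the Lasso (Bach, 2008).

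## 5 Conclusion

The g-logistic loss can learn distributions on curves and surfaces in the literal sense: its predictions are densities on manifolds of the right dimension and isotopy type. Stable prediction of this kind requires a cost exponent in the window $2-k<p<2$, and scores with more than $k+p$ derivatives.

Our results concern closed manifolds and exact minimizers. The sample size at which the topology becomes correct depends on the unknown family, and we have not quantified it. Curves with endpoints or crossings, and the effect of discretizing $\mathcal Y$, remain open.

## References

- E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.*, 2018.
- F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*, 2008.
- D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.
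- A. S. Besicovitch. On existence of subsets of finite measure of sets of infinite measure. *Indag. Math.*, 1952.
- M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W^\alpha_p$. *Mat. Sb.*, 1967.
- G. Bourdaud and M. Lanza de Cristoforis. Functional calculus in Hölder–Zygmund spaces. *Trans. AMS*, 2002.
- J. A. Carrillo and R. Shu. From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials. arXiv:2107.05079, 2021.
- D. Chafaï, E. B. Saff and R. S. Womersley. Threshold condensation to singular support for a Riesz equilibrium problem. arXiv:2206.04956, 2022.
- D. Chafaï, R. W. Matzke, E. B. Saff, M. Q. H. Vu and R. S. Womersley. Riesz energy with a radial external field: when is the equilibrium support a sphere? arXiv:2405.00120, 2024.
- *Dimensionality of equilibrium measures for Riesz energies.* arXiv:2612.49974.
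- V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 2015.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- R. L. Frank and R. W. Matzke. Minimizers for an aggregation model with attractive-repulsive interaction. arXiv:2307.13769, 2023.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. *Ann. Statist.*, 2014.
- M. Günther. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. *Ann. Global Anal. Geom.*, 1989.
- T. Kolokolnikov, H. Sun, D. Uminsky and A. Bertozzi. Stability of ring patterns arising from two-dimensional particle interactions. *Phys. Rev. E*, 2011.
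- B. Laville, L. Blanc-Féraud and G. Aubert. Off-the-grid curve reconstruction through divergence regularization: an extreme point result. *SIAM J. Imaging Sci.*, 2023.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.
- A. Mensch, M. Blondel and G. Peyré. Geometric losses for distributional learning. *ICML*, 2019. arXiv:1905.06005.
- J. Moser. A rapidly convergent iteration method and non-linear differential equations II. *Ann. Scuola Norm. Sup. Pisa*, 1966.
- I. Osband, J. Aslanides and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.
- T. Pearce, F. Leibfried and A. Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. *AISTATS*, 2020.
- D. G. Schaeffer. A stability theorem for the obstacle problem. *Adv. Math.*, 1975.
- R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.
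- M. E. Taylor. *Partial Differential Equations II, III.* Springer, 2nd edition, 2011.
- H. Triebel. *Theory of Function Spaces.* Birkhäuser, 1983.

# Appendix

## A Proofs

The proofs follow the order of the main text. We use these standard facts on compact domains (Triebel, 1983; Bourdaud and Lanza de Cristoforis, 2002; Taylor, 2011, Chapters 7 and 13).

- **(Z1)** For $r>0$, $\Lambda^r$ is a Banach algebra. If $m>1$ and $X$ stays in a bounded subset of $\Lambda^m$, then $\|u\circ X\|_m\lesssim\|u\|_m$.
- **(Z2)** For $0<r'<r$, closed balls of $\Lambda^r$ are compact in $\Lambda^{r'}$. In particular, a uniformly convergent sequence that is bounded in $\Lambda^r$ converges in $\Lambda^{r'}$.
- **(Z3)** If $\|u_i\|_{C^l}\le A2^{i(l-r)}$ for all $i\ge0$, both for $l=0$ and for some integer $l>r$, then $\|\sum_iu_i\|_r\lesssim A$.
- **(Z4)** On a closed manifold, a pseudodifferential operator with symbol in $S^{-b}_{1,0}$, $b\ge0$, maps $\Lambda^r$ to $\Lambda^{r+b}$. If it is elliptic and symmetric, it is Fredholm of index zero between these spaces.

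### A.1 Optimality conditions—Proof of Lemma 1

We first check that (1) is well posed for all $0<p\le2$. Since $\kappa$ is positive and continuous, the map $h\mapsto K(\alpha/h)$ is a strict contraction of Hilbert's projective metric on positive continuous functions, by Birkhoff's theorem. It is homogeneous of degree $-1$, so its unique fixed ray contains a unique fixed point.

(i) Consider the strictly convex functional $\frac12\langle\mu,K\mu\rangle-\langle\mu,g\rangle$ on measures $\mu\ge0$. Its first-order optimality conditions are (2). Write $\mu=\tau\beta/g$, with $\beta$ a probability measure and $\tau\ge0$. The functional becomes $\frac12\tau^2\Phi(\beta,f)-\tau$, which is minimal exactly for $\beta=\psi(f)$ and $\tau=e^{\Omega^\star(f)}$. This gives the first two formulas. By (2), the function $h=\tau^{-1/2}K\mu_f$ satisfies $h=K(\psi(f)/h)$. Hence $\varphi_{\psi(f)}=2\log K\mu_f-\Omega^\star(f)$, which gives the third.

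(ii) If $\psi(f)=\alpha$, then by (i) the gap is non-negative and vanishes on $\operatorname{supp}\alpha$. Conversely, subtract a constant from $f$ so that the maximum of $f-\varphi_\alpha$ is $0$. Then $e^{-\varphi_\alpha/2}\alpha$ satisfies (2).

(iii) Let $\beta=\psi(f)$, $m_\alpha=e^{-\varphi_\alpha/2}\alpha$ and $m_\beta=e^{-\varphi_\beta/2}\beta$. By (1), $\langle m_\alpha,Km_\alpha\rangle=\langle m_\beta,Km_\beta\rangle=1$. The Cauchy–Schwarz inequality gives
$$\big\langle\alpha,e^{(\varphi_\beta-\varphi_\alpha)/2}\big\rangle=\langle m_\alpha,Km_\beta\rangle\le1,$$
with equality only if $\alpha=\beta$. The first claim follows, since $f-\Omega^\star(f)\le\varphi_\beta$. By Jensen's inequality, $\langle\alpha,\varphi_\alpha-\varphi_\beta\rangle\ge0$, with equality only if $\alpha=\beta$. The other claims follow from
$$\ell(\alpha,f)=\langle\alpha,\Gamma_f\rangle+\langle\alpha,\varphi_\alpha-\varphi_\beta\rangle.\qquad\blacksquare$$

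In particular, $\Omega^\star(f)=\max_\alpha\langle\alpha,f-\varphi_\alpha\rangle$ is convex and $1$-Lipschitz for the uniform norm. Also, $\psi$ is continuous from the uniform norm to the weak$^\star$ topology, because $\psi(f)$ is the unique minimizer of a jointly continuous function over a compact set.

### A.2 Non-degenerate scores—Proof of Proposition 1

We need two facts on the kernel.

**Lemma 2** (Regularity of potentials). *Let $t>0$, and let $\nu$ be a signed measure on $\mathcal Y$ with $|\nu|(B(y,u))\le Au^t$ for all $y$ and all $u\le1$. Then $\|K\nu\|_{t+p}\lesssim A$. If $t+p>2$, derivatives of $K\nu$ up to order two can be taken under the integral.*

*Proof.* Cut $\kappa-1$ with a dyadic partition of unity near the origin. This gives $\kappa=\kappa_0+\sum_{i\ge1}\kappa_i$, where $\kappa_0$ is smooth, $\kappa_i$ is supported where $|z|\asymp2^{-i}$, and $\|\kappa_i\|_{C^l}\lesssim2^{i(l-p)}$. Hence $\|\kappa_i*\nu\|_{C^l}\lesssim A2^{i(l-p-t)}$, and (Z3) applies. If $t+p>2$, the series converges absolutely in $C^2$. ∎

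**Lemma 3** (The kernel restricted to a manifold). *Let $p<2$ and $k_-+p>2$. For $j=0,1,2$, the operator*
$$K_j\rho(s)=\int_MD^j\kappa(s-t)\rho(t)\,dt,\qquad s\in M,$$
*is pseudodifferential of order $j-k-p$ on each component, and has a smooth kernel between components. For $r>k_++p$, the operator $K_0:\Lambda^{r-k-p}(M)\to\Lambda^r(M)$ is an isomorphism.*

*Proof.* Take a local parametrization $\phi$ of $M$ and write $t=s-z$ in these coordinates. All $s$-derivatives of $\phi(s)-\phi(s-z)$ are $O(|z|)$. Replace $\kappa$ by $\kappa-1$ when $j=0$, which changes the operator by a smoothing one. The localized kernel $E(s,z)$ then satisfies
$$|\partial_s^{\gamma'}\partial_z^\gamma E(s,z)|\lesssim|z|^{p-j-|\gamma|}.$$
Put $b=k+p-j>0$. The piece of $z^\gamma\partial_s^{\gamma'}E$ supported where $|z|\asymp2^{-i}$ has a Fourier transform in $z$ that is
$$\lesssim 2^{-i(b+|\gamma|)}(1+2^{-i}|\zeta|)^{-N}\quad\text{for every }N.$$
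Summing over $i$ shows that the symbol lies in $S^{-b}_{1,0}$.

For $j=0$, the kernel near $z=0$ is $-|D\phi(s)z|^p$ times the volume density at $s$, plus a remainder obeying the same bounds with $p$ replaced by $p+\min(p,1)$. Away from the origin, the Fourier transform of $-|z|^p$ on $\mathbb R^k$ is
$$-\frac{2^{k+p}\pi^{k/2}\,\Gamma(\frac{k+p}2)}{\Gamma(-\frac p2)}\,|\zeta|^{-k-p},$$
which is positive for $0<p<2$. So $K_0$ is elliptic on each component. It is symmetric, hence of index zero by (Z4). It is injective because $\kappa$ is strictly positive definite. ∎

*Proof of Proposition 1.* Write $e^{-\varphi_x/2}\alpha_x=(X_x)_\#(\rho_x\,ds)$. By (1), $\rho_x$ is the unique positive continuous solution of
$$\rho\cdot T_x\rho=a_x,\qquad T_x\rho(s)=\int_M\kappa\big(X_x(s)-X_x(t)\big)\rho(t)\,dt .$$
Lemma 2 gives $\rho_x\in C^2$. Iterating Lemma 3, applied on $M_x$, in the identity $\rho_x=a_x/T_x\rho_x$ gives $\rho_x\in C^\infty$.

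Let $T'_x$ be defined like $T_x$, with $\nabla\kappa$ in place of $\kappa$. In local coordinates, and for $j=0,1$, all $(x,s)$-derivatives of $D^j\kappa(X_x(s)-X_x(s-z))$ are $O(1+|z|^{p-1})$, which is integrable. Thus $T_x$ and $T_x'$ are bounded operators on each $C^N(M)$, and they depend smoothly on $x$.

The differential of $\rho\mapsto\rho\,T_x\rho$ at $\rho_x$ is
$$\dot\rho\mapsto(T_x\rho_x)\dot\rho+\rho_xT_x\dot\rho .$$
On $C^N(M)$, it is an isomorphism plus a compact operator, by Lemma 3. Integrating against $\dot\rho/\rho_x$ shows that it is injective, so it is invertible. By the implicit function theorem and uniqueness, $x\mapsto\rho_x\in C^N(M)$ is smooth for every $N$.

It follows that $\varphi_x(y)$ is jointly continuous and, by Lemma 2, that $\varphi_x$ is bounded in $C^2(\mathcal Y)$ uniformly in $x$. It also follows that
$$\varphi_x\circ X_x=2\log T_x\rho_x\qquad\text{and}\qquad\nabla\varphi_x\circ X_x=2\,T'_x\rho_x/T_x\rho_x$$
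are smooth in $(x,s)$.

The manifolds $M_x$ have tubular neighborhoods of a common radius. On them, the nearest point $\pi=\pi_x(y)\in M_x$ is smooth in $(x,y)$. Let $\chi(x,y)\in[0,1]$ be a smooth cutoff supported in these tubes, equal to $1$ on tubes of half the radius. Set
$$F^\circ(x,y)=\chi\,\big[\varphi_x(\pi)+\nabla\varphi_x(\pi)\cdot(y-\pi)-A|y-\pi|^2\big]+(1-\chi)\Big(\min_{\mathcal X\times\mathcal Y}\varphi-1\Big).$$
This function is smooth. For $A$ large, Taylor's formula shows that $\varphi_x-F^\circ_x$ vanishes on $M_x$ and is at least $c\operatorname{dist}(\cdot,M_x)^2$. Lemma 1 concludes. ∎

### A.3 Structural stability—Proof of Theorem 1

The assumptions of Theorem 1 are in force throughout this section.

#### A.3.1 The force exerted by a rough manifold on itself

The formula $\kappa(z)=\exp(-(z\cdot z)^{p/2})$ extends $\kappa$ holomorphically to the cone
$$\mathcal K=\{z\in\mathbb C^d:\ |\operatorname{Im}z|<\tfrac12|\operatorname{Re}z|\}.$$
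On bounded subsets of $\mathcal K$, we have $|D^j\kappa(z)|\lesssim|z|^{p-j}$ for $j\ge1$.

**Lemma 4** (Main estimate). *There is $\epsilon>0$ with the following property. For all $X:M\to\mathbb C^d$ with $\|X-\mathrm{id}\|_{r-1}\le\epsilon$ and all $\rho\in\Lambda^{r-k-p}(M;\mathbb C)$, the function*
$$\mathcal T(X,\rho)(s)=\int_M\nabla\kappa\big(X(s)-X(t)\big)\rho(t)\,dt$$
*satisfies $\|\mathcal T(X,\rho)\|_{r-1}\lesssim\|\rho\|_{r-k-p}$.*

*Proof.* We use analytic smoothing, as in Moser (1966), so that only uniform bounds have to be proved. Normalize $\|\rho\|_{r-k-p}=1$. On a component of dimension $k$, put
$$m=r-1,\qquad\theta=r-k-p>0,\qquad b=k+p-1>1,\qquad\text{so that } m=b+\theta .$$

*Localization.* Since $m>1$, $X$ is $C^1$-close to the identity. For $\epsilon$ small, $X(s)-X(t)$ has size comparable to $|s-t|$, and its imaginary part is at most a quarter of its real part in norm. By (Z1), the part of the integral cut off away from $t=s$ is bounded in $\Lambda^m$.

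Work in a chart containing the closed ball $B_3\subset\mathbb R^k$, and absorb the volume density into $\rho$. Extend $X$ and $\rho$ from $B_3$ to $\mathbb R^k$ with comparable norms. Let $\chi\in C_c^\infty(B_1)$ equal $1$ near $0$. It suffices to bound, in $\Lambda^m(B_{1/4})$,
$$S(X,\rho)(s)=\int\chi(z)\,\nabla\kappa\big(X(s)-X(s-z)\big)\,\rho(s-z)\,dz .$$

*Smoothing.* Let $X_i$ and $\rho_i$ be the Littlewood–Paley partial sums at frequency $2^i$. They are entire functions. On functions with frequencies $O(2^i)$, an imaginary translation of length at most $2^{-i}$ is a convolution with a kernel of bounded $L^1$ norm. The usual Littlewood–Paley estimates therefore hold on the tube $\{|\operatorname{Im}s|\le2^{-i}\}$.

Fix an even integer $N>m$, and let $\gamma=\min(m-1,\frac12)$. On this tube, for $j\in\{i,i+1\}$,
$$|X_{i+1}-X_i|\lesssim2^{-im},\qquad|D^NX_j|\lesssim2^{i(N-m)},\qquad|DX_j(s)-DX(\operatorname{Re}s)|\lesssim2^{-i\gamma},\tag{4}$$
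$$|\rho_j|\lesssim1,\qquad|\rho_{i+1}-\rho_i|\lesssim2^{-i\theta},\qquad\rho_{i+1}-\rho_i=\Delta^{N/2}u_i\ \text{ with }\ |u_i|\lesssim2^{-i(N+\theta)}.\tag{5}$$

Let $\Sigma_i=\{s:\operatorname{Re}s\in B_1,\ |\operatorname{Im}s|<2^{-i}\}$. By the last bound in (4), there is $i_0$, independent of $X$, such that the following holds for $i\ge i_0$. If $\tilde X$ is a convex combination of $X_i$ and $X_{i+1}$, $s\in\Sigma_i$, and $z$ is real with $0<|z|<1$, then $\tilde X(s)-\tilde X(s-z)$ lies in $\mathcal K$ and has size comparable to $|z|$.

Hence $S_i=S(X_i,\rho_i)$ and $S_{i+1}$ are bounded and holomorphic on $\Sigma_i$. We claim that
$$|S_{i+1}-S_i|\lesssim2^{-im}\quad\text{on }\Sigma_i.\tag{6}$$

*Changing the manifold.* By the mean value theorem, (4) and (5),
$$|S(X_{i+1},\rho_i)-S(X_i,\rho_i)|\lesssim2^{-im}\int_{B_1}|z|^{p-2}\,dz\lesssim2^{-im}.$$
The integral is finite because $k+p>2$.

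*Changing the density.* Fix $s\in\Sigma_i$, and let $E(z)=\chi(z)\nabla\kappa(X_{i+1}(s)-X_{i+1}(s-z))$. We must bound
$$\int E(z)\,(\rho_{i+1}-\rho_i)(s-z)\,dz .$$
Since $|E(z)|\lesssim|z|^{p-1}$, the part $\chi(2^iz)E(z)$ contributes at most a multiple of $2^{-ib}2^{-i\theta}=2^{-im}$.

For the rest, let $\Theta=2^{i(N-m)/(N-1)}$, so that $1\le\Theta\le2^i$. Interpolating between the first and the $N$-th derivative in (4) gives $|D^lX_{i+1}|\lesssim\Theta^{l-1}$ for $1\le l\le N$. By the chain rule, for these $l$,
$$|D^lE(z)|\lesssim\sum_{q=1}^l|z|^{p-1-q}\,\Theta^{l-q}\lesssim|z|^{p-1-l}+|z|^{p-2}\Theta^{l-1}.$$
Where $|z|\asymp2^{-i}$, this is $\lesssim|z|^{p-1-l}$. Therefore $E^\flat(z)=(1-\chi(2^iz))E(z)$ satisfies
$$\int|D^NE^\flat|\lesssim\int_{c2^{-i}\le|z|\le1}\big(|z|^{p-1-N}+|z|^{p-2}\,2^{i(N-m)}\big)\,dz\lesssim2^{i(N-b)} .$$
Integrating by parts $N$ times and using (5), the part $E^\flat$ contributes at most a multiple of $2^{i(N-b)}2^{-i(N+\theta)}=2^{-im}$. This proves (6).

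*Summation.* Cauchy's inequalities and (6) give $\|S_{i+1}-S_i\|_{C^l(B_{1/2})}\lesssim2^{i(l-m)}$ for every $l$. They also bound all derivatives of $S_{i_0}$. On real points, $S_i\to S(X,\rho)$ by dominated convergence. Fact (Z3) concludes. ∎

#### A.3.2 Contact equations without loss of derivatives

Let $g_0=e^{f_0/2}$ and $g=e^{f/2}$. By (Z1), $g_0\in\Lambda^{r+2}$ and $\|g-g_0\|_r\lesssim\|f-f_0\|_r$.

By Lemma 1 and the proof of Proposition 1, $\mu_{f_0}=\rho_0\,ds$ with $\rho_0$ smooth and positive. The function $w_0=K\mu_{f_0}-g_0$ is $C^2$ by Lemma 2. It vanishes on $M$ and is at least $c\operatorname{dist}(\cdot,M)^2$. Hence $\nabla w_0=0$ on $M$. The Hessian $Q(s)=D^2w_0(s)$ annihilates $T_sM$ and is positive definite on $N_sM$. It belongs to $\Lambda^r(M)$, by Lemma 3.

Introduce the spaces
$$\mathcal B_r=\Lambda^{r-k-p}(M)\times\Lambda^{r-1}(M;NM),\qquad\mathcal B'_r=\Lambda^r(M)\times\Lambda^{r-1}(M;NM).$$
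For $v=(\rho,\xi)\in\mathcal B_r$ close to $v_0=(\rho_0,0)$, set
$$X=\mathrm{id}+\xi,\qquad U_v=K\big(X_\#(\rho\,ds)\big).$$
By Lemma 2, the functions $U_v$ are bounded in $\Lambda^{k_-+p}$. Since $k_-+p>2$, (Z2) shows that, near $v_0$,
$$\text{uniform convergence of }v\text{ implies convergence of }U_v\text{ in }C^2(\mathcal Y).\tag{7}$$

Let $P(s)$ be the orthogonal projector onto $T_sM$. For a $C^1$ function $w$ on $\mathcal Y$, define a one-form on $M$ by
$$\omega_s(\tau)=\nabla w(X(s))\cdot\big(\tau-(\partial_\tau P)\xi(s)\big),\qquad\tau\in T_sM.$$
This formula contains no derivative of $\xi$. Yet differentiating $P\xi=0$ gives
$$\tau-(\partial_\tau P)\xi=P\,\partial_\tau X.\tag{8}$$

Let $\Pi$ be the averaging operator on each component of $M$. Let $\mathcal G=(d^*d)^{-1}d^*$, where $d$ is the exterior derivative and the inverse acts on functions with $\Pi u=0$. The operator $\mathcal G$ has order $-1$, and $\mathcal G\,du=u-\Pi u$. Define
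$$\mathcal J_\xi w=\Big(\Pi(w\circ X)+\mathcal G\omega,\ \ (I-P)\,\nabla w\circ X\Big).$$
For $\|\xi\|_{r-1}$ small, (Z1) and (Z4) give
$$\|\mathcal J_\xi w\|_{\mathcal B_r'}\lesssim\|w\circ X\|_\infty+\|\nabla w\circ X\|_{r-1}.\tag{9}$$

If the second component of $\mathcal J_\xi w$ vanishes, then (8) gives $\omega=d(w\circ X)$, and the first component equals $w\circ X$. Thus
$$\mathcal J_\xi w=0\quad\Longrightarrow\quad w(X(s))=0\ \text{ and }\ \nabla w(X(s))\perp N_sM\ \text{ for all }s\in M.\tag{10}$$
We will solve $\mathcal J_\xi(U_v-g)=0$.

#### A.3.3 The linearized problem

Write $\dot v=v-v_0=(\dot\rho,\xi)$, and set
$$V=K(\dot\rho\,ds)-\operatorname{div}K(\rho_0\xi\,ds).$$
This function is $C^1$ by Lemma 2.

We have $\nabla U_v\circ X=\mathcal T(X,\rho)$. Along any complex line through $v_0$, this expression is holomorphic at each point $s$, and Lemma 4 bounds it in $\Lambda^{r-1}$ on a disc of fixed radius. By Cauchy's formula, it differs from its first-order Taylor expansion by $O(\|\dot v\|_{\mathcal B_r}^2)$ in $\Lambda^{r-1}$. The same argument applies to $U_v\circ X$ in the uniform norm. For $g_0\circ X$ and $\nabla g_0\circ X$, the corresponding bounds follow from Taylor's formula and (Z1), because $D^3g_0\in\Lambda^{r-1}$.

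The first-order terms are computed under the integral. Using $w_0=0$ and $\nabla w_0=0$ on $M$, we obtain
$$(U_v-g_0)\circ X=V|_M+O(\|\dot v\|^2)\quad\text{in }L^\infty,$$
$$\nabla(U_v-g_0)\circ X=\nabla V|_M+Q\xi+O(\|\dot v\|^2)\quad\text{in }\Lambda^{r-1}.$$
Since $PQ=0$, the one-form associated with $U_v-g_0$ is $d(V|_M)+O(\|\dot v\|^2)$. Therefore
$$\big\|\mathcal J_\xi(U_v-g_0)-L\dot v\big\|_{\mathcal B_r'}\lesssim\|\dot v\|^2_{\mathcal B_r},\qquad L\dot v=\big(V|_M,\ (I-P)\nabla V|_M+Q\xi\big).\tag{11}$$

**Lemma 5** (Invertibility). *The operator $L:\mathcal B_{r'}\to\mathcal B'_{r'}$ is an isomorphism for all $r'\in(k_++p,\,r]$.*

*Proof.* On $M$, we have $V=K_0\dot\rho-K_1(\rho_0\xi)$ and $\nabla V=K_1\dot\rho-K_2(\rho_0\xi)$, with the natural contractions. By Lemma 3, the two terms containing $\rho_0\xi$ lie in $\Lambda^{r'+(k+p-2)}$ and $\Lambda^{r'-1+(k+p-2)}$ respectively. As $k+p>2$, they define compact operators. The rest of $L$ is the triangular map
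$$(\dot\rho,\xi)\mapsto\big(K_0\dot\rho,\ (I-P)K_1\dot\rho+Q\xi\big),$$
which is an isomorphism by Lemma 3. So $L$ has index zero.

Suppose that $L\dot v=0$. Pairing with $(\dot\rho,\rho_0\xi)$ gives
$$\int_M\big(\dot\rho\,V+\rho_0\,\xi\cdot\nabla V\big)\,ds+\int_M\rho_0\,\xi\cdot Q\xi\,ds=0 .$$
We show that the first integral is non-negative. Let $\Xi$ be the compactly supported distribution $\dot\rho\,ds-\operatorname{div}(\rho_0\xi\,ds)$, and let
$$\kappa_\delta(z)=\exp\big(-(|z|^2+\delta)^{p/2}\big).$$
This kernel is smooth and is a mixture of Gaussians, so $\langle\Xi,\kappa_\delta*\Xi\rangle\ge0$. Its derivatives up to order two are $\lesssim1+|z|^{p-2}$ uniformly in $\delta\in(0,1)$, and this bound is integrable on $M\times M$. By dominated convergence, $\langle\Xi,\kappa_\delta*\Xi\rangle$ tends to the first integral as $\delta\to0$.

Hence $\xi=0$. Then $K_0\dot\rho=0$, so $\dot\rho=0$. ∎

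#### A.3.4 Solving the equations

Define $\Psi(v)=v-L^{-1}\mathcal J_\xi(U_v-g)$. We apply (11), and we apply (9) and (Z1) to $w=g-g_0$. This gives a constant $A_1$ such that, near $v_0$,
$$\|\Psi(v)-v_0\|_{\mathcal B_r}\le A_1\|v-v_0\|_{\mathcal B_r}^2+A_1\|g-g_0\|_r .$$
For $\eta$ small, $\Psi$ therefore preserves the closed ball of $\mathcal B_r$ with center $v_0$ and radius $2A_1\|g-g_0\|_r$.

Fix $r'\in(k_++p,r)$. The ball is convex, and compact in $\mathcal B_{r'}$. We check that $\Psi$ is continuous on it for this topology. Along a convergent sequence, $(U_v-g)\circ X$ and $\nabla(U_v-g)\circ X$ converge uniformly, by (7). The latter is bounded in $\Lambda^{r-1}$ by Lemma 4 and (Z1), so it converges in $\Lambda^{r'-1}$. Hence $\mathcal J_\xi(U_v-g)$ converges in $\mathcal B'_{r'}$, and Lemma 5 gives the continuity.

Schauder's theorem now provides $v=(\rho,\xi)$ with
$$\mathcal J_\xi(U_v-g)=0,\qquad\|v-v_0\|_{\mathcal B_r}\lesssim\|f-f_0\|_r.\tag{12}$$
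For $\eta$ small, $\rho$ is positive.

#### A.3.5 Global optimality

Choose $u_0,c_1>0$ such that the tube $\{s+\zeta:\ \zeta\in N_sM,\ |\zeta|\le u_0\}$ is embedded in $\mathcal Y$, and $D^2w_0(s+\zeta)\ge4c_1$ on $N_sM$ throughout the tube. Let $w=U_v-g$. By (7), and since $r>2$, $w$ is arbitrarily close to $w_0$ in $C^2$ when $\eta$ is small.

On each normal disc, $w$ then has Hessian at least $2c_1$. By (10) and (12), it has a critical point with value $0$ at $\zeta=\xi(s)$. Thus
$$w(s+\zeta)\ge c_1|\zeta-\xi(s)|^2\ge c_1\operatorname{dist}(s+\zeta,X(M))^2 .$$
Outside the tube, $w_0$ is bounded below by a positive constant, and hence so is $w$.

The measure $X_\#(\rho\,ds)$ therefore satisfies (2), so it equals $\mu_f$. Lemma 1 gives
$$\Gamma_f=2\log(1+w/g)\ge c\operatorname{dist}(\cdot,X(M))^2,$$
and gives the stated form of $\psi(f)$, with
$$\xi_f=\xi,\qquad a_f=\frac{\rho\,(g\circ X)}{\int_M\rho\,(g\circ X)\,ds}.$$
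The bound on $a_f-a$ follows from (12) and from $\|g\circ X-g_0|_M\|_{r-1}\lesssim\|g-g_0\|_r+\|\xi\|_{r-1}$. Finally, the maps $\mathrm{id}+\tau\xi$, $0\le\tau\le1$, are sections of the tube, so they form an isotopy of embeddings. ∎

### A.4 Sharpness—Proofs of Proposition 2 and Theorem 2

We use one consequence of (2). Let $\mu'\ge0$ be supported in $\operatorname{supp}\mu_f$, and assume that
$$g'=g+K(\mu'-\mu_f)\tag{13}$$
is positive. Then $K\mu'-g'=K\mu_f-g$, so $\mu'=\mu_{f'}$ for $f'=2\log g'$. By (Z1), $f'\to f$ in $\Lambda^r$ when $K(\mu'-\mu_f)\to0$ in $\Lambda^r$.

#### A.4.1 Thinning a measure

Let $\mathcal H^t_\infty$ denote Hausdorff content. The next lemma is a variant of the subset construction of Besicovitch (1952).

**Lemma 6** (Thinning). *Let $0<t_0<t$, and let $\nu\ge0$ on $\mathcal Y$ satisfy $\nu(B(y,u))\lesssim u^t$ for all $y$ and $u$. There are measures $\nu_i\ge0$, supported in $\operatorname{supp}\nu$, such that $\nu_i\to\nu$ weakly, $\mathcal H^t_\infty(\operatorname{supp}\nu_i)\to0$, and $\nu_i(B(y,u))\lesssim u^{t_0}$ for $u\le1$, uniformly in $i$.*

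*Proof.* Let $\delta=2^{-i}$, and consider the half-open dyadic cubes $R$ of side $\delta$ with $\nu(R)>0$. Let $E_R=\bar R\cap\operatorname{supp}\nu$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a measure $m_R$ on $E_R$ with $m_R(B(y,u))\le u^{t_0}$ and total mass $w_R\gtrsim\mathcal H_\infty^{t_0}(E_R)$. Note that $w_R\lesssim\delta^{t_0}$. Since $E_R$ has diameter $O(\delta)$,
$$\nu(R)\lesssim\mathcal H^t_\infty(E_R)\lesssim\delta^{t-t_0}\,\mathcal H^{t_0}_\infty(E_R)\lesssim\delta^{t-t_0}w_R.\tag{14}$$
In particular, $\nu(R)\le w_R$ for $i$ large.

Order the cubes so that those inside any given dyadic cube are consecutive, and go through them in order. Keep $R$ if the sum of the weights $w$ already kept is less than the $\nu$-mass of all cubes up to and including $R$. By induction, after each step, the kept weight minus the $\nu$-mass visited lies in $[0,\max_Rw_R]$. So, inside any dyadic cube of side at least $\delta$, the kept weight and the $\nu$-mass differ by $O(\delta^{t_0})$.

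Let $\nu_i$ be the sum of the kept $m_R$. The last estimate gives weak convergence, and the growth bound for $u\ge\delta$. For $u<\delta$, a ball meets a bounded number of sets $E_R$, and the bound follows from that on $m_R$. Summing (14) over the kept cubes gives $\mathcal H^t_\infty(\operatorname{supp}\nu_i)\lesssim\delta^{t-t_0}$. ∎

#### A.4.2 Proof of Proposition 2

(i) Let $t^\star=\max(r-p,0)$ if $p<2$, and $t^\star=0$ if $p=2$. For $t>t^\star$ and $\epsilon>0$, let $\mathcal O_{t,\epsilon}$ be the set of $f\in\Lambda^r$ for which some open set $O$ satisfies
$$\mathcal H^t_\infty(O)<\epsilon,\qquad\psi(f)(O)>1-\epsilon .$$
This set is open, by continuity of $\psi$. We show that it is dense. Fix $f$ and write $\mu=\mu_f$.

If $p=2$, approximate $\mu$ weakly by finitely supported measures $\mu'$ on its support. As $\kappa$ is smooth, $K(\mu'-\mu)\to0$ in $\Lambda^r$, and (13) applies.

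If $p<2$, consider the closed set
$$E_A=\{y\in\mathcal Y:\ \mu(B(y,u))\le Au^t\text{ for all }u>0\},$$
defined with open balls. By the Vitali covering lemma, $\mathcal H^t_\infty(\mathcal Y\setminus E_A)\le10^t\mu(\mathcal Y)/A$. Choose $A$ so that this is less than $\epsilon/2$.

Apply Lemma 6 to $\nu=\mu|_{E_A}$, with $t^\star<t_0<t$. By Lemma 2 and (Z2), $K(\nu_i-\nu)\to0$ in $\Lambda^r$, because $t_0+p>r$. For $i$ large, $\mu'=\mu-\nu+\nu_i$ is carried by a set of content less than $\epsilon$, hence by an open set with the same property. Again (13) applies.

The intersection of the sets $\mathcal O_{t,2^{-j}}$, over rational $t>t^\star$ and $j\ge1$, is therefore residual. Take $f$ in it and fix $t$, with corresponding open sets $O_j$. Then $\limsup_jO_j$ has full $\psi(f)$-measure and zero $t$-dimensional Hausdorff measure. Intersecting over $t$ proves (i).

(ii) and (iii). Let $U=K\mu_f$, and let $0<q\le2$ with $q<r$. Take $y\in\operatorname{supp}\mu_f$ and $u\le1$ with $B(y,u)\subset\mathcal Y$. Second differences of $g$ at scale $u$ are $O(u^q)$. By (2), the mean $\bar U$ of $U$ over $\partial B(y,u)$ satisfies $\bar U-U(y)\ge-Au^q$.

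Since $d\ge2$ and $0<p<2$, the distributional Laplacian of $\kappa$ is the locally integrable function
$$\Delta\kappa=\big(p^2|z|^{2p-2}-p(p+d-2)|z|^{p-2}\big)\kappa\le A'-c|z|^{p-2}.$$
By Green's formula, $\bar U-U(y)$ equals $u^2/(2d)$ times a weighted average of $\Delta U$ over $B(y,u)$. Hence
$$\int\big(|y-y'|+u\big)^{p-2}\,d\mu_f(y')\lesssim u^{q-2}.$$

If $r>2$, take $q=2$ and let $u\to0$ to obtain (iii). If $r\le2$, the inequality gives $\mu_f(B(y,u))\lesssim u^{q-p}$ for every $q<r$. The mass distribution principle gives (ii). ∎

#### A.4.3 Proof of Theorem 2

If $p<2$ and $2<k+p<r$, apply Proposition 1 and Theorem 1 to any smooth positive density on a $k$-sphere. The remaining cases are as follows.

*Case $p=2$, or $r<k+p$.* By Proposition 2(i), $\mathcal S$ is meagre, so its interior is empty.

*Case $p<2$, $r>k+p$ and $k+p\le2$.* Here $\mathcal S$ is empty. If $r\le2$, this follows from Proposition 2(ii), since $k<r-p$. If $r>2$, it follows from Proposition 2(iii), since $|z|^{p-2}$ is not locally integrable in dimension $k$.

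*Case $p<2$ and $r=k+p$.* Let $f\in\mathcal S$, and let $\nu$ be the restriction of $\mu_f$ to a small ball centered on its support. Then $\nu(B(y,u))\lesssim u^k$, so $K\nu\in\Lambda^r$ by Lemma 2. Apply (13) with $\mu'=\mu_f+\tau\nu$, $\tau>0$. As $\tau\to0$, we have $f'\to f$ in $\Lambda^r$. But the density of $\psi(f')$ has a jump, so $f'\notin\mathcal S$. ∎

### A.5 Recovery of dimension and topology—Proof of Theorem 3

We write $\|\cdot\|$ for the norm of $\mathbb H$. By the Sobolev embedding, $\sup_x\|F_x\|_{r+2}\lesssim\|F\|$. By (Z2), $x\mapsto F_x$ is continuous with values in $\Lambda^r$. Define
$$W_F(x,y)=\Omega^\star(F_x)-F(x,y)+\varphi_x(y),$$
$$\mathcal E(F)=\mathbb E\,W_F=\mathbb E_x\,\ell(\alpha_x,F_x),\qquad\mathcal E_n(F)=\frac1n\sum_{i\le n}W_F(x_i,y_i).$$
The functional $\mathcal E$ is convex, continuous and non-negative. The data term in (3) equals $\mathcal E_n(F)+O(n^{-\beta'}\|F\|)$, up to a term independent of $F$.

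#### A.5.1 The limiting score is non-degenerate

Let $\mathcal F=\{F\in\mathbb H:\mathcal E(F)=0\}$. This set is closed and convex, and contains the function $F^\circ$ of Proposition 1. The map $x\mapsto\ell(\alpha_x,F_x)$ is continuous, and the inputs have full support. So $F\in\mathcal F$ if and only if $\psi(F_x)=\alpha_x$ for every $x$. In that case $W_F(x,\cdot)=\Gamma_{F_x}$ vanishes on $M_x$, and hence $\mathcal E_n(F)=0$.

Let $\bar F_j$ be the projection of $Z_j$ onto $\mathcal F$. Then $\|\bar F_j\|\lesssim j$, and we may define
$$F^\star=\sum_{j\ge1}2^{-j}\bar F_j\in\mathcal F .$$
On $\mathcal F$ we have $\Omega^\star(F_x)=\langle\alpha_x,F_x-\varphi_x\rangle$, so $F\mapsto W_F$ is affine there. Thus $W_{F^\star}=\sum_j2^{-j}W_{\bar F_j}$, and every term is non-negative.

For $F\in\mathcal F$, the non-negative $C^2$ function $\Gamma_{F_x}$ vanishes on $M_x$, and so does its gradient. The difference $\Gamma_{F_x}-\Gamma_{F^\circ_x}$ equals $F^\circ_x-F_x$ up to a constant. Taylor's formula gives
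$$|\Gamma_{F_x}-\Gamma_{F_x^\circ}|\lesssim\|F-F^\circ\|\operatorname{dist}(\cdot,M_x)^2 .$$
Now $\|\bar F_j-F^\circ\|\le\|Z_j-F^\circ\|$, which is arbitrarily small for a suitable $j$. For such a $j$, we get $W_{\bar F_j}(x,\cdot)\ge\frac c2\operatorname{dist}(\cdot,M_x)^2$ for all $x$. Therefore $F^\star_x\in\Lambda^{r+2}$ is a non-degenerate score of $\alpha_x$, for every $x$.

#### A.5.2 A uniform deviation bound

Lemma 1(iii) gives $\mathbb E\,e^{-W_F/2}\le1$. This is a central condition in the sense of van Erven et al. (2015). Combined with the elementary inequality $e^{-u}-1+u\ge u^2/(2+|u|)$, it yields
$$\mathbb E\,W_F^2\le(4+\|W_F\|_\infty)\,\mathcal E(F).$$

Let $R_n=(\log n)^2$ and $\tau_n=n^{-\sigma/(\sigma+\bar d)}$. If $\|F\|\le R_n$, then $\|W_F\|_\infty\lesssim R_n$. For each such $F$, Bernstein's inequality gives, with probability at least $1-e^{-u}$,
$$\mathcal E(F)-\mathcal E_n(F)\le\tfrac12\mathcal E(F)+AR_nu/n .$$

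The unit ball of $\mathbb H$ has a $\tau$-net for the uniform norm whose cardinality has logarithm $O(\tau^{-\bar d/\sigma})$ (Birman and Solomjak, 1967). So the ball of radius $R_n$ has an $R_n\tau_n$-net whose cardinality has logarithm $O(n\tau_n)$. The map $F\mapsto W_F$ is $2$-Lipschitz for the uniform norm. Take $u$ to be a large multiple of $n\tau_n$, and apply a union bound and the Borel–Cantelli lemma. Almost surely, for all large $n$,
$$\tfrac12\mathcal E(F)\le\mathcal E_n(F)+A'R_n\tau_n\qquad\text{whenever }\|F\|\le R_n.\tag{15}$$
The rest of the proof takes place on this event.

#### A.5.3 Convergence of the scores

Let $n$ be large and $j\le J_n$. Consider the convex set of all $F$ whose objective in (3) is at most that of $\bar F_j$. If $F$ belongs to it and $\|F\|\le R_n$, then (15) and $\mathcal E_n(\bar F_j)=0$ give
$$\tfrac12\mathcal E(F)+\lambda_n\|F-Z_j\|^2\le\lambda_n\big(\|\bar F_j-Z_j\|^2+\epsilon_n\big),\tag{16}$$
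where $\epsilon_n=O\big(R_n(\tau_n+n^{-\beta'})/\lambda_n\big)$ tends to $0$.

This forces $\|F\|\lesssim j\lesssim\log n$. The convex set therefore avoids the sphere of radius $R_n$. It contains $\bar F_j$, so it lies inside that sphere. In particular, (16) holds for $F=\hat F_{n,j}$, and
$$\|\hat F_{n,j}\|\lesssim j,\qquad\mathcal E(\hat F_{n,j})\lesssim j^2\lambda_n .$$

Fix $j$. By (16) and weak lower semicontinuity, any weak limit point of $(\hat F_{n,j})_n$ belongs to $\mathcal F$ and is no farther from $Z_j$ than $\bar F_j$ is. So it equals $\bar F_j$. By (16) again, $\|\hat F_{n,j}-Z_j\|\to\|\bar F_j-Z_j\|$, and the convergence is strong. Dominated convergence in $j$ and convexity of $\mathcal E$ now give
$$\|\hat F_n-F^\star\|\to0,\qquad\mathcal E(\hat F_n)\lesssim\lambda_n.\tag{17}$$

#### A.5.4 From scores to manifolds

For each $z\in\mathcal X$, apply Theorem 1 to $\alpha_z$ and $f_0=F^\star_z$. Pull its conclusion back to $M$ by $X_z$, and call the resulting constants $\eta_z$, $A_z$ and $c_z$.

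Fix $\epsilon>0$. Each $z$ has a neighborhood in which
$$\|F_x^\star-F_z^\star\|_r\le\tfrac12\min(\eta_z,\epsilon/A_z),\qquad\|X_x-X_z\|_{r-1}+\|a_x-a_z\|_{r-k-p}\le\epsilon .$$
Finitely many of these neighborhoods cover $\mathcal X$. By (17), for $n$ large and for every $x$ in the selected neighborhood of $z$,
$$\|\hat F_n(x,\cdot)-F^\star_z\|_r\le\min(\eta_z,\epsilon/A_z).$$

Theorem 1 then applies both to $\hat F_n(x,\cdot)$ and to $F_x^\star$. It shows that $\hat\alpha_{n,x}$ has the stated form, with $\hat X_{n,x}=(\mathrm{id}+\xi)\circ X_z$. It also shows that $\hat M_{n,x}$ and $M_x$ are both isotopic to $M_z$. This proves (i).

For these parametrizations, the supremum in (ii) is at most $2\epsilon$. Letting $\epsilon$ decrease to $0$ slowly enough with $n$ proves (ii).

Finally, keep one fixed finite cover, and let $c>0$ be the least of its constants $c_z$. By Theorem 1, Lemma 1(iii) and (17), for $n$ large,
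$$c\,\mathbb E_{x,y}\operatorname{dist}(y,\hat M_{n,x})^2\le\mathbb E_x\big\langle\alpha_x,\Gamma_{\hat F_n(x,\cdot)}\big\rangle\le\mathcal E(\hat F_n)\lesssim n^{-\beta}.$$
This proves (iii). ∎
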